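# An Elementary Convergence Proof for the Two-Frame Split Bregman Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Alternating Split Bregman algorithm of Plonka and Ma minimizes, over $\mathbb{R}^N$, the sum of a least-squares data term and weighted $\ell_1$-norms of the coefficients in two Parseval frames. Their main theorem states that, for every fixed penalty parameter $\mu>0$ and every starting point, all iterates converge and the limit solves the problem. We give a short, self-contained proof. The earlier proofs known to us compare the iterates with a solution and a Lagrange multiplier, whose existence must be secured first. We need neither. A single identity shows that the iteration map is firmly nonexpansive, and that the norm of the state can grow only while the objective is below its value at the origin. The orbit is therefore bounded, and a point of its closure with the shortest step is its limit. The measurement matrix is arbitrary, weights may vanish, and the minimizer need not be unique. The argument also covers the noise-free reconstruction model, provided that its constraint is feasible.

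**Keywords:** Compressed sensing, Alternating Split Bregman iteration, ADMM, soft shrinkage, firmly nonexpansive maps

## 1 Introduction

### 1.1 Background

Recovery from incomplete measurements often leads to a functional that couples a quadratic data term with the $\ell_1$-norm of transform coefficients. The Alternating Split Bregman method of Goldstein and Osher [7] treats the two terms in turn, by a linear system and a soft shrinkage. It is an instance of the alternating direction method of multipliers (ADMM). Plonka and Ma [13] applied it to a model with two frames, such as curvelets and wavelets.

There are two established ways to prove convergence. The first identifies the method with Douglas-Rachford splitting and applies the theory of maximal monotone operators [11, 6, 4, 16]. This is the route of [13], and Svaiter [17] has given a streamlined proof of the underlying theorem. The second estimates a Lyapunov function directly, see Cai, Osher and Shen [1] or Chen, Sun and Toh [2].

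Both approaches measure the distance of the iterates from a solution of the optimality system. For the model of [13], which has no solvability hypothesis, such a solution must first be constructed. One shows that a minimizer exists, and then obtains a multiplier from the sum and chain rules for subdifferentials [14, Theorems 23.8 and 23.9], which rest on a separation theorem. Our purpose is to show that this preparation is unnecessary.

### 1.2 The two-frame models

Let $\Phi\in\mathbb{R}^{K\times N}$ and $f\in\mathbb{R}^K$ be arbitrary. Let $\Psi_c\in\mathbb{R}^{N_1\times N}$ and $\Psi_w\in\mathbb{R}^{N_2\times N}$ satisfy $\Psi_c^T\Psi_c=\Psi_w^T\Psi_w=I_N$, and let $\Lambda_c,\Lambda_w$ be real diagonal matrices of sizes $N_1,N_2$. With $M:=N_1+N_2$, we stack the two frames and the corresponding variables,

$$
\Psi:=\begin{pmatrix}\Psi_c\\ \Psi_w\end{pmatrix},\quad
\vartheta:=\begin{pmatrix}\vartheta_c\\ \vartheta_w\end{pmatrix},\quad
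b:=\begin{pmatrix}b_c\\ b_w\end{pmatrix},\quad
\Lambda:=\begin{pmatrix}\Lambda_c&0\\0&\Lambda_w\end{pmatrix}=\operatorname{diag}(\lambda_l)_{l=1}^{M}.
$$

We will only use that $\Psi$ is injective. The Euclidean norm is denoted by $\|\cdot\|$.

**Denoising model.** With $E(u,\vartheta):=\|\Lambda\vartheta\|_1+\frac12\|\Phi u-f\|^2$, solve

$$
\operatorname*{argmin}_{u,\vartheta}\,E(u,\vartheta)\quad\text{s.t.}\quad \vartheta=\Psi u. \tag{1.1}
$$

**Reconstruction model.** For $f$ in the range of $\Phi$, solve

$$
\operatorname*{argmin}_{u,\vartheta}\,\|\Lambda\vartheta\|_1\quad\text{s.t.}\quad \vartheta=\Psi u,\quad \Phi u=f. \tag{1.2}
$$

### 1.3 Outline and related work

In Section 2 we write the algorithm for (1.1) as the iteration of one map and derive two inequalities from one identity. In Section 3 we deduce the main theorem of [13], which is Theorem 3.2 both there and here. The proof uses only linear algebra and the fact that a continuous function attains its minimum on a compact set. Subsection 3.3, which is not needed for the main theorem, treats (1.2). For that model, convergence is asserted in [13] without a separate proof.

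Several ingredients are known, although we prove all of them.

- The map $F$ below is the Douglas-Rachford map, and its firm nonexpansiveness (2.6) is due to Lions and Mercier [11].
- Inequality (2.5) is a form of the fundamental inequality of Davis and Yin [3]. It appears as Lemma 4 in Ryu, Liu and Yin [15], the work closest to ours. They use it to study function values when multipliers may fail to exist.
- Theorem 3.1 is a finite-dimensional case of a classical result on averaged iterations, see Krasnoselskii [10], Edelstein [5] and Ishikawa [8].
- Clipping, as the complement of shrinkage, is used in the analysis of the Bregman method by Jia, Zhao and Zhao [9].

Our contribution is the observation that, for this model, (2.5) bounds the orbit when the comparison vector is simply the origin. It is well known that a bounded orbit is equivalent to a solvable optimality system [15, Theorem 2], but the proofs cited above derive boundedness from solvability. Proving boundedness directly removes subdifferential calculus, separation and duality from the argument. It requires no further inequality, since (2.5) is also what shows that the limit is optimal. This shortcut depends on the form of $E$ and on finite dimension, so it does not replace the general Douglas-Rachford theorem.

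We also avoid two steps that need repair in the proof in [13]. There, the equation for $u^{k+1}$ is solved with $(\Phi^T\Phi)^\dagger$, which discards the component in $\ker\Phi$, and the solvability hypothesis of the Douglas-Rachford theorem is not verified.

## 2 The Alternating Split Bregman method as a single map

### 2.1 The iteration

Fix $\mu>0$. In stacked notation, the scheme (2.6) of [13] is as follows.

**Algorithm for the denoising model.**

$$
\left\{\begin{aligned}
u^{k+1}&=\operatorname*{argmin}_u\Big\{\tfrac12\|\Phi u-f\|^2+\tfrac\mu2\|\vartheta^k-\Psi u-b^k\|^2\Big\},\\
\vartheta^{k+1}&=\operatorname*{argmin}_\vartheta\Big\{\|\Lambda\vartheta\|_1+\tfrac\mu2\|\vartheta-\Psi u^{k+1}-b^k\|^2\Big\},\\
b^{k+1}&=b^k+\Psi u^{k+1}-\vartheta^{k+1}.
\end{aligned}\right. \tag{2.1}
$$

For $z\in\mathbb{R}^M$, let $b=b(z)$ be obtained by clipping each $z_l$ to the interval $[-|\lambda_l|/\mu,\,|\lambda_l|/\mu]$, and let $\vartheta=\vartheta(z):=z-b$ be the soft shrinkage of $z$. Both $b_l$ and $\vartheta_l$ are continuous nondecreasing functions of $z_l$. Since $\mu|b_l|\le|\lambda_l|$ and $\mu b_l\vartheta_l=|\lambda_l\vartheta_l|$, we have

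$$
\mu\langle b,x\rangle\le\|\Lambda x\|_1\quad\text{for all }x\in\mathbb{R}^M,\quad\text{with equality for }x=\vartheta. \tag{2.2}
$$

In particular, $\vartheta$ is the unique minimizer of $\|\Lambda x\|_1+\frac\mu2\|x-z\|^2$. Indeed, it is the unique minimizer of the minorant $\mu\langle b,x\rangle+\frac\mu2\|x-z\|^2$, and the two functions agree there.

Further, let $u=u(z)$ solve the normal equation of the first line of (2.1),

$$
\Phi^T(\Phi u-f)=\mu\Psi^T(\vartheta-b-\Psi u). \tag{2.3}
$$

The matrix $\Phi^T\Phi+\mu\Psi^T\Psi$ is positive definite, so $u(z)$ is unique and continuous in $z$. We define

$$
F(z):=\Psi u+b,\qquad\text{so that}\qquad z-F(z)=\vartheta-\Psi u .
$$

With $z^k:=\Psi u^k+b^{k-1}$, the algorithm now reads, for any starting point,

$$
\vartheta^k=\vartheta(z^k),\quad b^k=b(z^k),\quad u^{k+1}=u(z^k),\quad z^{k+1}=F(z^k)\qquad(k\ge1). \tag{2.4}
$$

### 2.2 One identity and its consequences

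**Theorem 2.1** *For all $z,\tilde z\in\mathbb{R}^M$ and $v\in\mathbb{R}^N$, we have*

$$
E(u(z),\vartheta(z))-E(v,\Psi v)\le\mu\,\langle z-F(z),\,F(z)-\Psi v\rangle \tag{2.5}
$$

*and, with $\delta z:=z-\tilde z$ and $\delta F:=F(z)-F(\tilde z)$,*

$$
\|\delta F\|^2+\|\delta z-\delta F\|^2\le\|\delta z\|^2. \tag{2.6}
$$

**Proof.** Take the scalar product of (2.3) with $u-v$ and add $\mu\langle b,\vartheta-\Psi v\rangle$ to both sides. This gives

$$
\begin{aligned}
\langle\Phi u-f,\Phi(u-v)\rangle+\mu\langle b,\vartheta-\Psi v\rangle
&=\mu\langle\vartheta-\Psi u,\ \Psi u+b-\Psi v\rangle\\
&=\mu\langle z-F(z),\,F(z)-\Psi v\rangle .
\end{aligned} \tag{2.7}
$$

Since $\langle p,p-q\rangle\ge\frac12\|p\|^2-\frac12\|q\|^2$, the first term on the left is at least $\frac12\|\Phi u-f\|^2-\frac12\|\Phi v-f\|^2$. By (2.2), the second is at least $\|\Lambda\vartheta\|_1-\|\Lambda\Psi v\|_1$. This proves (2.5).

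The differences $\delta u,\delta\vartheta,\delta b$ of the values at $z$ and $\tilde z$ satisfy (2.3) with $f=0$. The same identity, with $v=0$, therefore yields

$$
\mu\langle\delta z-\delta F,\delta F\rangle=\|\Phi\,\delta u\|^2+\mu\langle\delta b,\delta\vartheta\rangle\ge0,
$$

because $b_l$ and $\vartheta_l$ are both nondecreasing in $z_l$. Expanding $\|\delta F+(\delta z-\delta F)\|^2$ gives (2.6). □

**Theorem 2.2** *If $F(z^*)=z^*$, then $(u^*,\vartheta^*,b^*):=(u(z^*),\vartheta(z^*),b(z^*))$ is a fixed point of (2.1), and $(u^*,\vartheta^*)$ solves (1.1).*

**Proof.** Started at this triple, the first line of (2.1) returns $u^*$. As $\Psi u^*+b^*=z^*$, the other two lines return $\vartheta^*$ and $b^*$. Moreover, $\vartheta^*-\Psi u^*=z^*-F(z^*)=0$, and (2.5) gives $E(u^*,\vartheta^*)\le E(v,\Psi v)$ for all $v$. □

## 3 Convergence of the iteration

### 3.1 Bounded orbits

A map satisfying (2.6) is called *firmly nonexpansive*. Such a map does not increase distances. The next statement does not presuppose a fixed point.

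**Theorem 3.1** *Let $F$ be a firmly nonexpansive map of a finite-dimensional Euclidean space into itself. Then every bounded orbit $z^{k+1}=F(z^k)$ converges to a fixed point of $F$.*

**Proof.** The closure $C$ of the orbit is compact, and $F(C)\subseteq C$ by continuity. Choose $y\in C$ for which the step $d:=F(y)-y$ is shortest, and let $d':=F(F(y))-F(y)$ be the next step. By (2.6) for the points $F(y)$ and $y$, and by minimality,

$$
\|d'\|^2+\|d-d'\|^2\le\|d\|^2\le\|d'\|^2 .
$$

Hence $d'=d$, and $F(y)$ also has a shortest step. By induction, $F^n(y)=y+nd\in C$ for all $n$, which forces $d=0$. So $y$ is fixed, and $\|z^k-y\|$ is nonincreasing. Its infimum is $0$ because $y\in C$. □

### 3.2 Convergence for the denoising model

**Theorem 3.2** *Let $\Phi,f,\Psi,\Lambda$ be as in Subsection 1.2, and let $\mu>0$ be fixed. For every $(u^0,\vartheta^0,b^0)$, the sequence $(u^k,\vartheta^k,b^k)$ generated by (2.1) converges to a fixed point $(u^*,\vartheta^*,b^*)$ of (2.1), and $(u^*,\vartheta^*)$ solves (1.1).*

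**Proof.** If $(z^k)$ is bounded, it converges to a fixed point of $F$ by Theorem 3.1. The assertion then follows from (2.4), continuity and Theorem 2.2. To show boundedness, it suffices to bound $z^{k+1}$ for $k$ in the set

$$
R:=\{k\ge1:\ \|z^{k+1}\|>\|z^k\|\},
$$

since no other step increases the norm.

1\. For $k\in R$, the Cauchy-Schwarz inequality gives $\langle z^k-z^{k+1},z^{k+1}\rangle<0$. Thus (2.5) with $v=0$ yields

$$
\|\Lambda\vartheta^k\|_1+\tfrac12\|\Phi u^{k+1}-f\|^2<\tfrac12\|f\|^2\qquad(k\in R). \tag{3.1}
$$

The clipped vectors $b^k$ are bounded. So are the steps $z^k-z^{k+1}=\vartheta^k-\Psi u^{k+1}$, whose lengths are nonincreasing by (2.6). If no weight vanishes, (3.1) bounds $\vartheta^k$, hence also $z^k=\vartheta^k+b^k$ and $z^{k+1}$, and we are done.

2\. For general weights, let $W:=\ker\Phi\cap\ker\Lambda\Psi$. By part 1, the vectors $\Phi u^{k+1}$ and $\Lambda\Psi u^{k+1}$ are bounded for $k\in R$. Since $u\mapsto(\Phi u,\Lambda\Psi u)$ is injective on $W^\perp$, these $u^{k+1}$ lie within bounded distance of $W$. Consequently, $z^{k+1}=\Psi u^{k+1}+b^k$ lies within bounded distance of the subspace $\Psi W$ for $k\in R$.

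It remains to note that the orthogonal projection of $z^k$ onto $\Psi W$ does not depend on $k$. Indeed, the left side of (2.5) is the same for all $v\in W$. So the linear functional $v\mapsto\langle z-F(z),\Psi v\rangle$ is bounded above on $W$ and must vanish there. □

**Remark.** At the limit, (2.3) becomes $\Phi^T(f-\Phi u^*)=\mu\Psi^Tb^*$. Together with (2.2), this says that $\mu b^*$ is a Lagrange multiplier for (1.1). Thus the existence of a minimizer and of a multiplier is a consequence of the proof.

### 3.3 Convergence for the reconstruction model

For (1.2), the scheme (2.17) of [13] replaces $f$ by $f^k$ in the first line of (2.1) and adds the update $f^{k+1}=f^k+f-\Phi u^{k+1}$.

**Theorem 3.3** *Under the assumptions of Theorem 3.2, suppose that $\Phi v_0=f$ for some $v_0$. Then, for every $(u^0,\vartheta^0,b^0,f^0)$, this scheme converges to one of its fixed points $(u^*,\vartheta^*,b^*,f^*)$, and $(u^*,\vartheta^*)$ solves (1.2).*

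**Proof.** 1. Write $f^k=f-\sqrt\mu\,r^k$ and use the state $x=(z,r)$. One step maps it to $x^+=(z^+,r^+)$, where, with $b=b(z)$ and $\vartheta=\vartheta(z)$,

$$
z^+=\Psi u+b,\qquad \sqrt\mu\,(r^+-r)=\Phi u-f,\qquad \Phi^Tr^+=\sqrt\mu\,\Psi^T(\vartheta-b-\Psi u). \tag{3.2}
$$

Apply (2.7) with $f-\sqrt\mu\,r$ in place of $f$. If $\Phi v=f$, its first term equals $\mu\langle r^+,r^+-r\rangle$, and hence

$$
\mu\langle x-x^+,\ x^+-(\Psi v,0)\rangle=\mu\langle b,\vartheta-\Psi v\rangle\ge\|\Lambda\vartheta\|_1-\|\Lambda\Psi v\|_1 . \tag{3.3}
$$

The equality in (3.3) also holds for differences, with $f=0$ and $v=0$. Since $\langle\delta b,\delta\vartheta\rangle\ge0$, the map $x\mapsto x^+$ is firmly nonexpansive.

2\. The steps of the orbit are therefore bounded, and so are $\vartheta^k-\Psi u^{k+1}$ and $\Phi u^{k+1}$. By (3.2), $\Phi^Tr^k$ is bounded and $r^k-r^1$ lies in the range of $\Phi$, where $\Phi^T$ is injective. Thus $(r^k)$ is bounded.

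On the steps that increase the distance from $(\Psi v_0,0)$, inequality (3.3) gives $\|\Lambda\vartheta^k\|_1<\|\Lambda\Psi v_0\|_1$. Part 2 of the preceding proof, using (3.3) with $v\in v_0+W$ instead of (2.5), bounds $z^{k+1}$ on these steps. Hence the orbit is bounded.

3\. By Theorem 3.1 the orbit converges to a fixed point, and by continuity all variables converge to a fixed point of the scheme. There, (3.2) gives $\vartheta^*=\Psi u^*$ and $\Phi u^*=f$, and (3.3) gives $\|\Lambda\vartheta^*\|_1\le\|\Lambda\Psi v\|_1$ whenever $\Phi v=f$. □

## 4 Conclusions

For fixed $\mu>0$, the convergence theorem of Plonka and Ma follows from the identity (2.7) and one compactness argument. Applied to differences, the identity gives firm nonexpansiveness. Applied with $v=0$, and with $v\in W$ when weights vanish, it bounds the orbit. Applied at the limit, it gives optimality. Since only the injectivity of $\Psi$ is used, the proof holds unchanged for any finite number of frames, tight or not.
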